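# Calculating the $H_\infty$-norm with uniform quadratic convergence in exact arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a version of the implicit determinant method for the $H_\infty$-norm that needs neither a genericity assumption nor a starting guess. The method of [M. A. Freitag, A. Spence, and P. Van Dooren, *SIAM J. Matrix Anal. Appl.*, 35 (2014), pp. 619–635] converges locally, provided that the critical eigenvalue of a Hamiltonian matrix lies in a single Jordan block of dimension two. We precede Newton's method by a finite change of variable, after which the bordered matrix and the Jacobian have inverses bounded by absolute constants. For every stable system with $n$ states, $p$ inputs and $m$ outputs, $p\le m\le n$, the change of variable costs $\mathcal O(p^3n^3)$ operations, a Newton step costs $\mathcal O(pn)$, and the relative error after $k$ steps is at most $16^{-2^k}$. The results hold in exact real arithmetic with radicals; rounding errors are not analyzed. In this model the resulting $\log\log(1/\varepsilon)$ dependence on the tolerance is optimal, whereas the midpoint and cubic level set methods can need of order $\log(1/\varepsilon)$ steps even for $n=2$.

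**Key words.** $H_\infty$-norm, implicit determinant method, Newton method, global convergence, Thom's lemma

**AMS subject classifications.** 65F15, 65H04, 68W30, 93C80

## 1. Introduction

Robust control and model reduction both rely on the $H_\infty$-norm as a measure of the size of a linear system. In this paper we show that the norm can be computed by a Newton iteration whose rate of convergence, from the first step onwards, does not depend on the system.

Let

$$\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\tag{1.1}$$

with $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times p}$, $C\in\mathbb C^{m\times n}$ and $D\in\mathbb C^{m\times p}$, and suppose that the spectrum of $A$ lies in the open left half-plane. With $G(s)=C(sI-A)^{-1}B+D$, the quantity we seek is

$$\gamma^*=\|G\|_\infty=\sup_{\omega\in\mathbb R}\sigma_{\max}(G(i\omega)).\tag{1.2}$$

We take $p\le m\le n$, which can always be arranged by transposing $G$ and adding uncontrollable stable states. An *operation* is an exact real addition, subtraction, multiplication, division or comparison, or the extraction of a root of a positive number. We only use roots of order at most $6np$.

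Freitag, Spence, and Van Dooren [12] compute $\gamma^*$ by the implicit determinant method of [24]. Their main result [12, Theorem 2.4 and Lemma 3.1] states that a bordered matrix and a Jacobian are nonsingular at the solution $(\gamma^*,\omega^*)$. It requires $\gamma^*>\sigma_{\max}(D)$, a suitable bordering vector, and that $i\omega^*$ be a defective eigenvalue of algebraic multiplicity two of a Hamiltonian matrix [12, Assumption 2.2]. Newton's method then converges quadratically from a sufficiently good guess, at $\mathcal O(pn^2)$ operations per step after an $\mathcal O(n^3)$ reduction. From other guesses it may find the wrong peak. The multiplicity assumption fails already for the Butterworth filter $1/(s^2+\sqrt2s+1)$.

We remove all of these hypotheses. A finite first phase, of cost $\mathcal O(p^3n^3)$, replaces the Hamiltonian problem by a pencil in a new variable. The implicit determinant method for this pencil, started at zero, costs $\mathcal O(pn)$ per step and gives

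$$|\gamma_k-\gamma^*|\le16^{-2^k}\gamma^*,\qquad k=0,1,2,\dots.\tag{1.3}$$

Thus four steps always give 64 bits of the global maximum. If $\gamma^*>\sigma_{\max}(D)$, a peak frequency is obtained with the same relative accuracy, however flat the peak is (Theorem 4.3).

The level set method of Boyd and Balakrishnan [8] and Bruinsma and Steinbuch [9] converges globally and, in the limit, quadratically, with a Hamiltonian eigenvalue problem at each step. It was accelerated by cubic interpolation in [14] and by local optimization in [4]. These rates are asymptotic and their constants depend on the system. We show in section 5 that for the midpoint and cubic rules this dependence cannot be removed. The large-scale methods of [1, 15] do not guarantee the global maximum. Methods based on polynomial elimination [3, 7, 16, 19] reduce (1.2) to the zeros of a polynomial. The certified ones then isolate these zeros, with an effort that depends on how close together they are.

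The closest results with bounds free of a condition number concern polynomial zeros. Renegar [20] obtained a cost that is doubly logarithmic in the tolerance. Pan [18] approximates the zeros of a polynomial of degree $N$, assumed to lie in the unit disc, to absolute error $\varepsilon$ in $\mathcal O(N\log^2N(\log^2N+\log\log(1/\varepsilon)))$ operations. These algorithms could be combined with elimination, so a $\log\log(1/\varepsilon)$ dependence is not in itself new. However, they resolve clusters only as far as the tolerance requires, and they do not supply a starting point for a single Newton iteration after a bounded amount of work. Our first phase does so, and it is independent of $\varepsilon$. It also reduces the cost of doubling the number of digits from $\mathcal O(N\log^2N)$ to $\mathcal O(N)$, where here $N=\mathcal O(pn)$. The price is a first phase that is cubic in $N$.

The method has two ingredients. The first is the standard reduction to one variable [6, 7, 21]. The second, which we believe to be new, is a quantitative complex form of Thom's lemma (Lemma 3.1) together with a finite construction based on it (Theorem 3.4). This construction borrows the description of a real zero by its derivatives from Coste and Roy [11], the estimation of root radii from Ostrowski [17] and Schönhage [22], and the use of approximate idempotents modulo a polynomial from Cardinal [10].

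Section 2 contains the reduction to one variable. In section 3 the relevant zero is separated from all others, and in section 4 the iteration is defined and (1.3) is proved. Section 5 gives two examples with lower bounds.

## 2. Reformulation of the problem

In this section we express $\gamma^*$ through the largest real zero of one polynomial. The ideas are those of [6, 7, 16, 21]. We give proofs because we need an operation count that covers all degenerate cases.

Write $\tau=\gamma^2$ and $\tau^*=(\gamma^*)^2$. The Hermitian matrix used in [12] is

$$\mathcal H(\tau,\omega)=\begin{bmatrix}0&A-i\omega I&B\\A^H+i\omega I&C^HC&C^HD\\B^H&D^HC&D^HD-\tau I\end{bmatrix}.$$

Eliminating its leading $2n\times2n$ block shows that, for real $\omega$,

$$d(\tau,\omega):=(-1)^{n+p}\det\mathcal H(\tau,\omega)=|\det(i\omega I-A)|^2\det\big(\tau I-G(i\omega)^HG(i\omega)\big).\tag{2.1}$$

Hence $d$ is a real polynomial of degree $p$ in $\tau$ and $2n$ in $\omega$, and the coefficient of $\omega^{2n}$ is $\ell(\tau)=\det(\tau I-D^HD)$.

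Let $P$ be the product of the distinct irreducible real factors of $d$ that involve $\omega$. Let $\kappa\le p$ and $\nu\le2n$ be its degrees in $\tau$ and $\omega$. We record three properties.

- The polynomials $P$ and $P_\omega$ are coprime.
- Factors of $d$ that do not involve $\omega$ divide $\ell$. So $d(\tau,\cdot)$ and $P(\tau,\cdot)$ have the same zeros when $\ell(\tau)\ne0$.
- The polynomial $P$ contains the monomial $\tau^\kappa\omega^\nu$. Indeed, $d$ contains $\tau^p\omega^{2n}$, and these corner coefficients multiply when polynomials are multiplied.

By the first property the set

$$Z=\{(\tau,\omega)\in\mathbb C^2:P=P_\omega=0\}\cup\{(\tau,0):\ell(\tau)=0\}$$

is finite.

**Lemma 2.1.** *The number $\tau^*$ is the largest first coordinate of a real point of $Z$. If $\ell(\tau^*)=0$, then $\gamma^*=\sigma_{\max}(D)$. Otherwise $\gamma^*>\sigma_{\max}(D)$, and a real point $(\tau^*,\omega)$ lies in $Z$ exactly when $\sigma_{\max}(G(i\omega))=\gamma^*$.*

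*Proof.* By (2.1), every real zero of $P$ has $\tau\le\tau^*$. The largest zero of $\ell$ is $\sigma_{\max}(D)^2\le\tau^*$. This settles the case $\ell(\tau^*)=0$.

In the other case $\gamma^*>\sigma_{\max}(D)$, so the supremum in (1.2) is attained. The maximizers are precisely the real zeros of $P(\tau^*,\cdot)$. At each of them $P_\omega=0$, since otherwise the implicit function theorem would give real zeros of $P$ with $\tau>\tau^*$. ∎

Let $\omega^*$ be the largest real number with $(\tau^*,\omega^*)\in Z$. If $\gamma^*>\sigma_{\max}(D)$, it is the largest peak frequency.

**Lemma 2.2.** *In $\mathcal O(pn^3)$ operations one can compute real polynomials $\Delta$, $b_\tau$ and $b_\omega$ of degree at most $6np$, with $\Delta$ monic and having only simple zeros, such that the largest real zero $x^*$ of $\Delta$ exists and satisfies*

$$b_\tau(x^*)=\tau^*,\qquad b_\omega(x^*)=\omega^*.$$

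*Proof.* We use that interpolation, greatest common divisors, modular inverses and resultants of univariate polynomials of degree $r$ cost $\mathcal O(r^2)$ operations [13].

*Step 1: computing $P$.* For $\tau>\|D\|_F^2$, elimination of the last diagonal block of $\mathcal H$ shows that $d(\tau,\cdot)$ is a multiple of the characteristic polynomial of a $2n\times2n$ matrix. This costs $\mathcal O(n^3)$ by Hessenberg reduction, and $p+1$ values of $\tau$ determine $d$.

The resultant $U_0(\tau)=\operatorname{Res}_\omega(P,P_\omega)$ is nonzero and has degree at most $4np$. For $\tau>\|D\|_F^2$, the monic squarefree part of $d(\tau,\cdot)$ has degree at most $\nu$, with equality if $U_0(\tau)\neq0$. Among $5np+1$ such values of $\tau$ we therefore find $p+1$ at which the degree is $\nu$, recognizing them as those of maximal degree.

At these values, $\ell(\tau)$ times the monic squarefree part equals $(\ell/\ell_P)P$, where $\ell_P$ is the coefficient of $\omega^\nu$ in $P$. Since $\ell_P$ divides $\ell$ and has degree $\kappa$, this is a polynomial of degree $p$ in $\tau$. We interpolate it and divide by the greatest common divisor of its coefficients with respect to $\omega$. This gives $P$ up to a constant factor.

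*Step 2: choosing a linear form.* If $\kappa=0$, then $P$ and $P_\omega$ have no common zero, and all resultants formed from them below are replaced by $1$.

Let $U$ be the monic squarefree part of $\ell U_0$, and let $V=\omega\operatorname{Res}_\tau(P,P_\omega)$. These nonzero polynomials vanish at the first and second coordinates, respectively, of all points of $Z$. Each resultant is interpolated from $\mathcal O(np)$ values, taken where the leading coefficients do not vanish.

Let $W\ge1$ be Cauchy's bound for the moduli of the zeros of $U$ and $V$. The number $|\operatorname{Res}(U,U')|$ is the product of the distances between ordered pairs of distinct zeros of $U$. So each such distance is at least

$$\delta=|\operatorname{Res}(U,U')|\,(2W)^{-(\deg U)^2}.$$

Put $c=\delta/(3W)$, list the points of $Z$ as $(\tau_j,\omega_j)$, and set $x_j=\tau_j+c\omega_j$. Then

$$c|\omega_i-\omega_j|<|\tau_i-\tau_j|\qquad\text{whenever }\tau_i\ne\tau_j.$$

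Hence the $x_j$ are distinct. As $Z$ is closed under conjugation, $x_j$ is real only if $(\tau_j,\omega_j)$ is real. The real $x_j$ are ordered as the corresponding points are ordered lexicographically. By Lemma 2.1, the largest is $x^*=\tau^*+c\omega^*$.

*Step 3: elimination.* For the moment regard $c$ as a variable, and put

$$F_1=P(x-c\omega,\omega),\qquad F_2=P_\omega(x-c\omega,\omega),\qquad R(x,c)=\operatorname{Res}_\omega(F_1,F_2).$$

The leading coefficients of $F_1$ and $F_2$ in $\omega$ are nonzero constant multiples of $c^\kappa$. So for $c\neq0$, $R(x,c)$ vanishes exactly when $x=\tau+c\omega$ for a common zero $(\tau,\omega)$ of $P$ and $P_\omega$. By the Nullstellensatz,

$$\Phi(x,c):=\ell(x)R(x,c)=\text{const}\cdot c^{m_0}\prod_j(x-\tau_j-c\omega_j)^{m_j},$$

with a nonzero constant, $m_0\ge0$, and all other $m_j\ge1$. The Sylvester matrix gives $\deg_x\Phi\le p+\kappa(2\kappa+2\nu-1)\le6np$.

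Now fix $c$ as in Step 2. At any $x$ with $R\ne0$, the product formulas for the resultant give

$$\frac{R_c}{R}=\sum_{F_1(\omega)=0}\frac{\partial_cF_2(\omega)}{F_2(\omega)}+\sum_{F_2(\omega)=0}\frac{\partial_cF_1(\omega)}{F_1(\omega)},$$

where zeros are counted with multiplicity. Each sum is obtained in $\mathcal O(n^2)$ operations from a modular inverse and Newton's identities. Thus $\Phi(\cdot,c)$ and $\Phi_c(\cdot,c)$ can be interpolated in $\mathcal O(pn^3)$ operations.

Let $\Delta=\prod_j(x-x_j)$ be the monic squarefree part of $\Phi(\cdot,c)$. Logarithmic differentiation shows that $\Delta\Phi_x/\Phi$ and $-\Delta\Phi_c/\Phi$ are polynomials in $x$. Their values at $x_j$ are $m_j\Delta'(x_j)\neq0$ and $m_j\omega_j\Delta'(x_j)$. We take $b_\omega$ to be the second divided by the first modulo $\Delta$, and $b_\tau=x-cb_\omega$. ∎

## 3. Isolation of the critical zero

Other zeros of $\Delta$, real or complex, may lie arbitrarily close to $x^*$. Newton's method for $\Delta$ itself is therefore of no use for a uniform bound. In this section we construct a polynomial that is nearly $1$ at $x^*$ and nearly $0$ at every other zero, at a cost that depends only on the degree.

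Let $N=\deg\Delta$, let $X\subset\mathbb C$ be the set of zeros of $\Delta$, and let $\mathcal A=\mathbb R[x]/(\Delta)$. An element $a\in\mathcal A$ has a value $a(z)$ at each $z\in X$, and we write $\operatorname{tr}a=\sum_{z\in X}a(z)$. We use four known facts.

**(F1)** A product in $\mathcal A$, and the inverse of an element with no zero value, cost $\mathcal O(N\log^3(2N))$ operations [13, Chapters 8, 9 and 11].

**(F2)** The integer $\sum_{z\in X\cap\mathbb R}\operatorname{sign}a(z)$ can be computed within the same bound. By the Sturm–Tarski theorem [2, Chapter 2], it is determined by the degrees and leading coefficients of the Euclidean remainders of $\Delta$ and $\Delta'a\bmod\Delta$. These follow from the quotients, all of which the fast Euclidean algorithm returns [13, Chapter 11].

**(F3)** For $a,b\in\mathcal A$, the numbers $\operatorname{tr}(ba^k)$, $0\le k\le N$, cost $\mathcal O(N^2)$ operations by the baby step/giant step method [23]. By Newton's identities, so does the characteristic polynomial $\prod_{z\in X}(y-a(z))$.

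**(F4)** (Thom's lemma [2, Chapter 2].) The set of real points at which a real polynomial and all its derivatives have prescribed signs in $\{-1,0,1\}$ is empty, a point or an open interval.

By (F4), real zeros are distinguished by the signs of the derivatives. The next lemma shows that a fixed relative accuracy in the derivatives distinguishes all zeros.

**Lemma 3.1.** *Let $x,z\in X$ and suppose that*

$$|\Delta^{(k)}(z)-\Delta^{(k)}(x)|\le\tfrac14|\Delta^{(k)}(x)|,\qquad k=1,\dots,N-1.\tag{3.1}$$

*Then $z=x$.*

*Proof.* Note that (3.1) also holds for $k=0$. Suppose that $z\ne x$, and put $y_k=(z-x)^k\Delta^{(k)}(x)$. Then $y_0=0$ and $y_N\ne0$. Choose $k\in\{1,\dots,N\}$ with $|y_k|$ maximal. Taylor's formula gives

$$(z-x)^{k-1}\big(\Delta^{(k-1)}(z)-\Delta^{(k-1)}(x)\big)=y_k+\sum_{j\ge2}\frac{y_{k-1+j}}{j!}.$$

The left-hand side has modulus at most $|y_{k-1}|/4\le|y_k|/4$. The right-hand side has modulus at least $(3-e)|y_k|>|y_k|/4$. This is a contradiction. ∎

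To apply Lemma 3.1 we must estimate the derivatives at $x^*$ without knowing $x^*$, and discard the zeros at which they are different. Fix

$$\lambda=2^{1/(32N)},\qquad\zeta=2^{-12}N^{-2},\qquad\eta=\zeta/(2N).$$

Part (a) of the following lemma is the classical combination of root squaring with the Newton polygon [17, 22].

**Lemma 3.2.** *Let $a\in\mathcal A$. Each of the following can be computed in $\mathcal O(N^2)$ operations.*

*(a) Positive numbers $r_1,\dots,r_L$ such that the points of $X$ with $a(z)\ne0$ can be listed as $z_1,\dots,z_L$ with $r_j/\lambda\le|a(z_j)|\le\lambda r_j$.*

*(b) For given $r>0$, a number $\rho\in[r,2r]$ such that*

$$\big||a(z)|-\rho\big|\ge\rho/(4N)\qquad\text{for all }z\in X.\tag{3.2}$$

*(c) For given $\rho>0$ satisfying (3.2), an element $F\in\mathcal A$ that differs on $X$ by at most $\eta$ from the indicator function of $\{z:|a(z)|<\rho\}$.*

*Proof.* (a) Let $M$ be the least power of two with $M\ge64N^2$, and form $a^M$ by repeated squaring. Write its characteristic polynomial as

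$$y^{N-L}(c_0y^L+\dots+c_L),\qquad c_0=1,\quad c_L\ne0.$$

Let $\alpha_1\ge\dots\ge\alpha_L$ be the moduli of its nonzero zeros, and put $\pi_k=\alpha_1\cdots\alpha_k$. Let $\hat c_0,\dots,\hat c_L$ be the least log-concave majorant of $|c_0|,\dots,|c_L|$.

Since $|c_k|\le2^L\pi_k$ and $(\pi_k)$ is log-concave, we have $\hat c_k\le2^L\pi_k$. Conversely, for $k\ge1$ let $\varrho_k=\hat c_k/\hat c_{k-1}$. Then $\hat c_i\varrho_k^{-i}$ is largest at $i=k$, and Jensen's formula on the circle $|y|=\varrho_k$ gives

$$\pi_k\varrho_k^{L-k}\le\prod_j\max(\varrho_k,\alpha_j)\le\sum_i|c_i|\varrho_k^{L-i}\le(L+1)\hat c_k\varrho_k^{L-k}.$$

So $\hat c_k$ is within a factor $2^L$ of $\pi_k$, and $\varrho_k$ is within a factor $4^L$ of $\alpha_k$. As $4^{L/M}\le\lambda$, we may take $r_k=\varrho_k^{1/M}$.

The $\varrho_k$ are found by walking along the Newton polygon. From a vertex $i$, the next vertex is an index $j>i$ that maximizes $|c_j/c_i|^{1/(j-i)}$, and the maximum equals $\varrho_k$ for $i<k\le j$. This takes $\mathcal O(N^2)$ operations.

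(b) Consider the $N+1$ candidates $r\lambda^{32i}$, $0\le i\le N$. Each $r_j$ is strictly within a factor $\lambda^{16}$ of at most one of them. So some candidate $\rho$ differs from every $r_j$ by a factor of at least $\lambda^{16}$, and hence from every nonzero $|a(z)|$ by a factor of at least $\lambda^{15}$. Now (3.2) follows from

$$\lambda^{15}-1\ge1-\lambda^{-15}\ge(1-2^{-15/32})/N>1/(4N).$$

(c) Let $M$ be the least power of two with $(1+1/(4N))^M\ge1+1/\eta$, and put $F=(1+(a/\rho)^M)^{-1}$. By (3.2), $|a(z)/\rho|^M$ is either at most $(1+1/\eta)^{-1}$ or at least $1+1/\eta$. So the inverse exists. In the first case $|F(z)-1|\le\eta$, and in the second $|F(z)|\le\eta$. Only $\mathcal O(\log(2N))$ squarings are needed. ∎

**Lemma 3.3.** *Let $E,b\in\mathcal A$. Suppose that $E\ne\frac12$ on $X\cap\mathbb R$, that $E(x^*)>\frac12$, and that $b(x^*)$ is the largest value of $b$ on*

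$$Y=\{z\in X\cap\mathbb R:E(z)>\tfrac12\}.$$

*Then in $\mathcal O(N^2)$ operations one can compute a real $\beta$ with $|b(x^*)-\beta|\le|\beta|/32$. In particular, $\beta$ and $b(x^*)$ have the same sign.*

*Proof.* For real $y$, the sign of $b(x^*)-y$ is the largest sign taken by $b-y$ on $Y$. Put $s_1=\operatorname{sign}(E-\frac12)$ and $s_2=\operatorname{sign}(b-y)$. The numbers of points of $Y$ with $s_2=1$ and with $s_2=0$ are the sums over $X\cap\mathbb R$ of

$$\tfrac14(1+s_1)(s_2+s_2^2)\qquad\text{and}\qquad\tfrac12(1+s_1)(1-s_2^2).$$

Six applications of (F2) therefore compare $b(x^*)$ with $y$ exactly.

If $b(x^*)=0$, take $\beta=0$. Otherwise apply Lemma 3.2(a) to $b$, and find by bisection the largest $r_j$ with $r_j/\lambda\le|b(x^*)|$. The radius belonging to $x^*$ satisfies this inequality, so also $|b(x^*)|\le\lambda r_j$. Take $\beta=r_j\operatorname{sign}b(x^*)$, and note that $\lambda-1<1/32$. ∎

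**Theorem 3.4.** *In $\mathcal O(N^3)$ operations one can compute $E\in\mathcal A$ with*

$$|E(x^*)-1|\le\zeta,\qquad|E(z)|\le\zeta\quad\text{for all }z\in X\setminus\{x^*\}.\tag{3.3}$$

*Proof.* Starting from $S_N=X$ and $E_N=1$, we define sets $S_k$ and compute elements $E_k$ for $k=N-1,\dots,1$. They will have the following properties.

1. The set $S_k$ contains $x^*$, and every $z\in S_k$ satisfies $|\Delta^{(j)}(z)-\Delta^{(j)}(x^*)|\le\frac14|\Delta^{(j)}(x^*)|$ for $k\le j\le N$.
2. On $X$, the element $E_k$ differs from the indicator function of $S_k$ by at most $(1+\eta)^{N-k}-1$. This bound is at most $2N\eta=\zeta$.
3. The sign of $\Delta^{(k)}(x^*)$ is known.

All three hold for $k=N$. Assume that they hold for $k+1$.

By property 2, the real zeros at which $E_{k+1}>\frac12$ are those in $S_{k+1}$. By property 1, each of $\Delta^{(k+1)},\dots,\Delta^{(N)}$ has the same sign at these zeros as at $x^*$. By (F4), these zeros lie in a connected set on which $\Delta^{(k+1)}$ has a constant sign $\sigma$. If $\sigma=0$, this set is the single point $x^*$, and we reset $\sigma=1$. If $\sigma\ne0$, then $\sigma\Delta^{(k)}$ is increasing on it.

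Since $x^*$ is the largest real zero, Lemma 3.3 applies in both cases to $E_{k+1}$ and $b=\sigma\Delta^{(k)}$. It gives a number $\beta$, and with it property 3 for $k$. We now choose $a\in\mathcal A$ and $\rho>0$ satisfying (3.2).

If $\beta\ne0$, put $a=b/\beta-1$ and take $\rho\in[\frac1{16},\frac18]$ from Lemma 3.2(b). Then $|a(x^*)|\le\frac1{32}<\rho$. Moreover, $|a(z)|<\rho$ implies

$$|b(z)-b(x^*)|\le\tfrac5{32}|\beta|\le\tfrac5{31}|b(x^*)|\le\tfrac14|b(x^*)|.$$

If $\beta=0$, put $a=b$. This is a nonzero polynomial of degree less than $N$, so it has a nonzero value on $X$. Let $\rho$ be half the smallest radius from Lemma 3.2(a). Then (3.2) holds, and $|a(z)|<\rho$ exactly when $b(z)=0=b(x^*)$.

In either case take $F$ from Lemma 3.2(c) and put

$$S_k=\{z\in S_{k+1}:|a(z)|<\rho\},\qquad E_k=E_{k+1}F.$$

Property 1 has just been verified. Property 2 holds because $E_k$ is a product of $N-k$ factors, each within $\eta$ of an indicator function.

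By Lemma 3.1, $S_1=\{x^*\}$, so $E=E_1$ satisfies (3.3). Each of the $N-1$ stages costs $\mathcal O(N^2)$ operations. ∎

## 4. Computation of $\|G\|_\infty$

We now use $1/E-1$ as a new unknown. This Tschirnhaus transformation sends $x^*$ close to the origin and every other zero far away. For a polynomial in $\mu$, let $\|\cdot\|_1$ be the sum of the moduli of its coefficients. This norm is submultiplicative.

### 4.1. A normal form

Let $E$ be given by Theorem 3.4, and define

$$\Lambda_z(\mu)=1-(1+\mu)E(z),\qquad f(\mu)=-\prod_{z\in X}\Lambda_z(\mu),\qquad\mu^*=\frac1{E(x^*)}-1.$$

The polynomial $f$ is real and is computed by (F3). We have $f(\mu^*)=0$ and $|\mu^*|\le2\zeta\le1/16$.

**Theorem 4.1.** *For every $b\in\mathcal A$ one can compute, in $\mathcal O(N^2)$ further operations, a real number $\beta$ and real polynomials $g,h$ of degree less than $N$ such that*

$$\|f-\mu\|_1\le\tfrac1{16},\qquad\|g-1\|_1\le\tfrac1{16},\qquad\|h-1\|_1\le\tfrac1{16},\tag{4.1}$$

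*and*

$$b(x^*)=\beta\,\frac{g(\mu^*)}{h(\mu^*)}.\tag{4.2}$$

*Proof.* By (3.3), $\|\Lambda_{x^*}+\mu\|_1\le2\zeta$, and $\|\Lambda_z-1\|_1\le2\zeta$ for $z\ne x^*$. Put $Q_z=\prod_{z'\ne z}\Lambda_{z'}$. Since $(1+2\zeta)^N-1\le4N\zeta\le\frac1{16}$, we obtain

$$\|f-\mu\|_1\le4N\zeta,\qquad\|E(x^*)Q_{x^*}-1\|_1\le4N\zeta,\qquad\|Q_z\|_1\le2.\tag{4.3}$$

Lemma 3.3 applies with $Y=\{x^*\}$ and gives $\beta$. If $\beta=0$, take $g=h=1$.

Otherwise apply Lemma 3.2(b) to $b/\beta$ with $r=1$, and use the resulting $\rho\in[1,2]$ to define

$$v=\frac{1+\rho}{\rho+b/\beta},\qquad u=\frac b\beta\,v=1+\rho-\rho v.$$

By (3.2), $|\rho+b/\beta|\ge\rho/(4N)$ on $X$. So $v$ exists in $\mathcal A$, and $|v|\le8N$ and $|u|\le32N$ on $X$. Write $b(x^*)/\beta=1+\theta$, where $|\theta|\le1/32$. Then

$$u(x^*)-1=\frac{\rho\theta}{1+\rho+\theta},\qquad v(x^*)-1=\frac{-\theta}{1+\rho+\theta},$$

and both have modulus at most $1/32$.

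For $y\in\{u,v\}$ define the real polynomial

$$g_y(\mu)=\sum_{z\in X}y(z)E(z)Q_z(\mu).$$

Separating the term $z=x^*$ and using (3.3) and (4.3), we find

$$\|g_y-1\|_1\le\tfrac1{32}+8N\zeta+64N^2\zeta\le\tfrac1{16}.$$

For $z\ne x^*$ the product $Q_z$ contains the factor $\Lambda_{x^*}$, which vanishes at $\mu^*$. Hence

$$g_y(\mu^*)=y(x^*)E(x^*)Q_{x^*}(\mu^*),$$

and $E(x^*)Q_{x^*}(\mu^*)\neq0$ by (4.3). Thus $g=g_u$ and $h=g_v$ satisfy (4.1) and (4.2).

Finally, in the variable $\xi=1+\mu$, the polynomial $g_y$ is the truncation to degree $N-1$ of

$$\prod_{z\in X}(1-\xi E(z))\sum_{k\ge0}\operatorname{tr}(yE^{k+1})\,\xi^k.$$

By (F3) it costs $\mathcal O(N^2)$ operations. ∎

### 4.2. The implicit determinant method

Write $f=\sum_{j=0}^Nf_j\mu^j$, let $e_1$ be the first unit vector, and set

$$\mathcal K(\mu)=\begin{bmatrix}-f_0&-f_1&\cdots&-f_N\\-\mu&1&&\\&\ddots&\ddots&\\&&-\mu&1\end{bmatrix},\qquad T(\mu)=\begin{bmatrix}\mathcal K(\mu)&e_1\\e_1^T&0\end{bmatrix}.$$

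The pencil $\mathcal K$ takes the place of $\mathcal H$. The following lemma is the counterpart of [12, Theorem 2.4 and Lemma 3.1], with explicit bounds in place of nonsingularity.

**Lemma 4.2.** *The matrix $T(\mu)$ is nonsingular, and the last component of the solution of*

$$T(\mu)\begin{bmatrix}w\\\varphi\end{bmatrix}=\begin{bmatrix}0\\1\end{bmatrix}\tag{4.4}$$

*is $\varphi=f(\mu)=\det\mathcal K(\mu)/\det T(\mu)$. For real $\mu$ with $|\mu|\le\frac14$,*

$$\|T(\mu)^{-1}\|_\infty\le3,\qquad\tfrac{15}{16}\le f'(\mu)\le\tfrac{17}{16},\qquad|f''(\mu)|\le\tfrac18,\tag{4.5}$$

*where $\|\cdot\|_\infty$ denotes the maximum row sum norm.*

*Proof.* For a right-hand side $(y_0,\dots,y_{N+1})^T$, the equations read

$$w_0=y_{N+1},\qquad w_j=\mu w_{j-1}+y_j\quad(1\le j\le N),\qquad\varphi=y_0+\sum_jf_jw_j.$$

They have a unique solution, which costs $\mathcal O(N)$ operations. In (4.4) we get $w_j=\mu^j$ and $\varphi=f(\mu)$. The determinant formula is Cramer's rule.

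If all $|y_j|\le1$ and $|\mu|\le\frac14$, then $|w_j|\le\frac43$ and $|\varphi|\le1+\frac{17}{16}\cdot\frac43<3$. Lastly, any polynomial $q$ with $\|q\|_1\le\frac1{16}$ satisfies

$$|q(\mu)|\le\tfrac1{16},\qquad|q'(\mu)|\le\tfrac1{16},\qquad|q''(\mu)|\le\tfrac18\qquad\text{for }|\mu|\le\tfrac14.\tag{4.6}$$

Apply this to $q=f-\mu$. ∎

Differentiating (4.4) gives $f'(\mu)$ from a second system with the same matrix and right-hand side $(0,w_0,\dots,w_{N-1},0)^T$. For this pencil the two solves simply amount to evaluating $f$ and $f'$.

The complete method is as follows. In the first phase we compute $\Delta$, $b_\tau$ and $b_\omega$ by Lemma 2.2, and $E$ by Theorem 3.4. We then form $f$ and the triples $(\beta_1,g_1,h_1)$ and $(\beta_2,g_2,h_2)$ that Theorem 4.1 gives for $b_\tau$ and $b_\omega$. In the second phase we set $\mu_0=0$ and compute

$$\mu_{k+1}=\mu_k-\frac{f(\mu_k)}{f'(\mu_k)},\qquad\gamma_k=\sqrt{\beta_1\frac{g_1(\mu_k)}{h_1(\mu_k)}},\qquad\omega_k=\beta_2\frac{g_2(\mu_k)}{h_2(\mu_k)}.\tag{4.7}$$

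**Theorem 4.3.** *Let $A$ be stable and $p\le m\le n$, and assume exact real arithmetic with radicals. The first phase takes $\mathcal O(p^3n^3)$ operations, within which it can also be decided whether $\gamma^*>\sigma_{\max}(D)$. Each step of (4.7) is well defined and takes $\mathcal O(pn)$ operations. For all $k\ge0$,*

$$|\mu_{k+1}-\mu^*|\le\tfrac1{15}|\mu_k-\mu^*|^2,\qquad|\gamma_k-\gamma^*|\le16^{-2^k}\gamma^*.$$

*If $\gamma^*>\sigma_{\max}(D)$ and $\omega^*$ is the largest frequency at which (1.2) is attained, then also*

$$|\omega_k-\omega^*|\le16^{-2^k}|\omega^*|.$$

*In particular, relative accuracy $\varepsilon\le1/16$ is reached after $\lceil\log_2\log_{16}(1/\varepsilon)\rceil$ steps, at a total cost of*

$$\mathcal O\big(p^3n^3+pn\log\log(1/\varepsilon)\big)$$

*operations. All constants are absolute.*

*Proof.* The operation counts follow from Lemma 2.2, Theorems 3.4 and 4.1, and $N\le6np$. Applying Lemma 3.3 to $\ell(b_\tau)\in\mathcal A$ decides whether $\ell(\tau^*)=0$. By Lemma 2.1 this decides whether $\gamma^*=\sigma_{\max}(D)$.

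Put $\epsilon_k=|\mu_k-\mu^*|$, so that $\epsilon_0\le1/16$. If $\epsilon_k\le1/16$, then $\mu_k$ and $\mu^*$ lie in $[-\frac18,\frac18]$. Taylor's theorem and (4.5) then give

$$\epsilon_{k+1}\le\frac{1/8}{2\cdot15/16}\,\epsilon_k^2=\frac{\epsilon_k^2}{15}.$$

By induction, $\epsilon_k\le16^{-2^k}$ for all $k$.

Let $(\beta,g,h)$ be either triple and let $b$ be the corresponding element of $\mathcal A$. By (4.1) and (4.6), on $[-\frac14,\frac14]$ we have $g,h\ge\frac{15}{16}$ and $|(\log(g/h))'|\le\frac2{15}$. With (4.2), this gives

$$\beta\,\frac{g(\mu_k)}{h(\mu_k)}=b(x^*)\,e^{\theta_k},\qquad|\theta_k|\le\tfrac2{15}\epsilon_k.$$

Thus $\gamma_k=\gamma^*e^{\theta_k/2}$ for $b=b_\tau$, and $\omega_k=\omega^*e^{\theta_k}$ for $b=b_\omega$. The error bounds follow from $|e^\theta-1|\le2|\theta|$ for $|\theta|\le1$. ∎

The theorem places no condition on the Jordan structure of the Hamiltonian matrix, the multiplicity of the largest singular value, or the number of peaks. For fixed $p$ the first phase costs $\mathcal O(n^3)$, as does the staircase reduction in [12], while the cost of a step falls from $\mathcal O(n^2)$ to $\mathcal O(n)$.

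## 5. Examples

We give two examples that can be analyzed exactly. The first shows that the two classical level set rules satisfy no bound like (1.3), even on systems for which [12, Assumption 2.2] holds.

**Example 5.1.** Let $G(s)=s/((s+\delta)(s+1))$ with $0<\delta<1$. Then

$$|G(i\omega)|^{-2}=(1+\delta)^2+(\omega-\delta/\omega)^2,$$

so $\gamma^*=1/(1+\delta)$, attained at the nondegenerate peaks $\pm\sqrt\delta$. If $\omega_k>\sqrt\delta$, the set on which $|G(i\omega)|\ge\gamma_k:=|G(i\omega_k)|$ is $\pm[\delta/\omega_k,\omega_k]$.

The midpoint rule [8] takes $\omega_{k+1}$ in the middle third of this interval, and so does the cubic rule [14]. Indeed, after scaling the interval to $[0,1]$, the derivative of the Hermite cubic is

$$a(1-x)(1-3x)+bx(2-3x),\qquad a,b>0,$$

which is positive on $[0,\frac13]$ and negative on $[\frac23,1]$. For both rules, therefore, $\omega_{k+1}\ge\omega_k/3$.

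Given $K$, take $\delta=9^{-K}/2$ and $\omega_0=1$. Then $\omega_k\ge3^{-k}>\sqrt\delta$ for $k\le K$, and $\omega_K-\delta/\omega_K\ge3^{-K}/2$. Hence $(\gamma^*/\gamma_K)^2\ge1+9^{-K}/16$, and so

$$\gamma^*-\gamma_K\ge9^{-K}\gamma^*/64.$$

In the worst case these two rules thus need of order $\log(1/\varepsilon)$ steps, already for $n=2$ and $m=p=1$. The example makes no claim about other variants, such as that of [4].

The second example shows that the dependence on $\varepsilon$ in Theorem 4.3 has the optimal order. For polynomial zeros and arithmetic without radicals, a lower bound of this order is due to Renegar [20].

**Example 5.2.** Let $G(s)=C/(s+1)$, where $C$ is the symmetric tridiagonal $5\times5$ matrix with diagonal $(0,0,0,1,7)$ and off-diagonal entries $1$. Then $\gamma^*$ is the largest zero of

$$\det(xI-C)=x^5-8x^4+3x^3+23x^2-11x-7.$$

This polynomial is irreducible modulo $2$. Modulo $7$ its factorization into irreducibles is $x(x+2)(x^3-3x^2+2x-2)$. Its Galois group therefore contains a 5-cycle and a 3-cycle, so it contains $A_5$. Hence $\gamma^*$ cannot be expressed by radicals.

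Consider any algorithm that uses finitely many rational constants and roots of order at most $q$, where $q\ge2$. Suppose that it returns $\alpha$ after $J$ operations. Then $\alpha\ne\gamma^*$, and $\alpha$ has degree at most $q^J$ over $\mathbb Q$.

Let $\mathrm h$ denote the absolute logarithmic height. An arithmetic operation on $a$ and $b$ gives a number of height at most $\mathrm h(a)+\mathrm h(b)+\log2$, and taking a root does not increase the height [5, section 1.5]. Thus $\mathrm h(\alpha)=\mathcal O(2^J)$. Liouville's inequality [5, section 1.5] now gives

$$\log|\alpha-\gamma^*|\ge-5q^J\big(\mathrm h(\alpha)+\mathrm h(\gamma^*)+\log2\big)\ge-\text{const}\cdot(2q)^J.$$

Relative accuracy $\varepsilon$ therefore requires $J\ge\log\log(1/\varepsilon)/\log(2q)-\mathcal O(1)$.

## 6. Conclusions

We have shown that, in exact arithmetic with radicals, a finite change of variable turns the $H_\infty$-norm problem for any stable system into a small perturbation of the equation $\mu=0$. The implicit determinant method for the transformed pencil needs no genericity assumption and no starting guess. It gives the global maximum with relative error at most $16^{-2^k}$ after $k$ steps.

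The result has two limitations. First, although every exponent in the first phase is bounded by a polynomial in $n$, that phase relies on exact signs and greatest common divisors. We make no claim for it in floating-point arithmetic. Second, its cost is cubic in $pn$, so it matches that of a dense eigenvalue computation only when the number of inputs or outputs is bounded. Whether the dependence on $p$ can be made linear remains open.
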